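# Tight Bounds for Deterministic Matrix Completion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A matrix completion algorithm reads some entries of an unknown real $n\times n$ matrix and estimates the others. Heiman, Schechtman and Shraibman showed that $dn$ deterministically chosen entries suffice for mean squared error $O(1/\sqrt d)$ on all matrices of $\gamma_2$ norm at most one. We determine how far this can be improved.

For $2\le d\le n/2$, the least worst-case error of a deterministic algorithm with $dn$ queries is $\Theta(\log d/d)$. The lower bound allows adaptive queries. The upper bound is attained by $\gamma_2$ minimization on a fixed, non-explicit sample, and it extends to non-uniform weights. Randomized algorithms achieve $\Theta(1/d)$. When non-explicit samples are allowed, the number of random bits needed for this rate is $(\log\log d)^{1+o(1)}$, whatever the size of the matrix.

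Spectral expansion alone does not give these rates. For infinitely many $d$ we exhibit Ramanujan graphs on which the mean squared error has order $d^{-1/2}$ and the mean absolute error has order $d^{-1/4}$. This disproves a conjecture of Heiman, Schechtman and Shraibman.

**Keywords:** matrix completion; factorization norms; query lower bounds; Ramanujan graphs; random bits

## 1. INTRODUCTION

Suppose that we may look up a few entries of a real $n\times n$ matrix $Y$, such as a table of ratings, and must then produce an estimate $X$ of the whole matrix. We allow $dn$ queries, where $d$ is an integer. Given a probability distribution $P$ on $[n]^2$, the error is

$$\mathrm{err}_P(X,Y)=\sum_{i,j}p_{ij}(x_{ij}-y_{ij})^2 .$$

We omit the subscript when $P$ is uniform.

A small error is possible only if $Y$ is simple in some sense. Here simplicity is measured by the $\gamma_2$ norm, also called the max norm (see Section 2.2). The associated *basic scheme* queries a set $S\subset[n]^2$ and returns a matrix of least $\gamma_2$ norm among those that match the answers.

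For random $S$, Srebro and Shraibman [19] bounded the mean absolute error by $O(\gamma_2(Y)/\sqrt d)$. For the squared error, Foygel and Srebro [9], using [20], obtained a bound of order $\gamma_2(Y)^2/d$ times the cube of a logarithm. Heiman, Schechtman and Shraibman replaced the random set by the edges of an expander.

**Theorem 1 ([14]).** *Let $S$ consist of the ordered pairs of adjacent vertices in a $d$-regular graph on $[n]$ whose nontrivial eigenvalues have absolute value at most $\lambda$. Then for every $Y$, the output of the basic scheme satisfies $\mathrm{err}(X,Y)=O(\gamma_2(Y)^2\lambda/d)$.*

Ramanujan graphs thus give the rate $1/\sqrt d$. The same paper obtains this rate for every $P$ by means of graph sparsifiers. It also conjectures [14, Conjecture 3] that if $\lambda=O(\sqrt d)$, then

$$\frac1{n^2}\sum_{i,j}|x_{ij}-y_{ij}|=O\Big(\gamma_2(Y)\frac\lambda d\Big).\tag{1}$$

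Later guarantees for deterministic samples, such as [1, 8, 12, 16], also rest on spectral or closely related parameters of the sample.

We ask for the best error that any deterministic algorithm can guarantee. Counting parameters gives a lower bound of order $1/d$. Our first result shows that this order cannot be reached. Throughout, $c$ and $C$ denote positive universal constants, whose values may change.

**Theorem 2.** *Let $2\le d\le n/2$. For every deterministic algorithm that makes at most $dn$ queries, possibly adaptively, there is a matrix $Y$ with $\gamma_2(Y)\le1$ on which its output satisfies*

$$\mathrm{err}(X,Y)\ge c\,\frac{\ln d}{d}.$$

*If $d\to\infty$ and $d/n\to0$, one can take $c=1-o(1)$.*

The basic scheme matches this bound, for any weights.

**Theorem 3.** *Let $P$ be a distribution on $[n]^2$, let $d\ge2$, and let $S$ be the set of entries obtained in $dn$ independent draws from $P$. With probability at least $1-e^{-n}$, the following holds simultaneously for all real $n\times n$ matrices $Y$. Every output $X$ of the basic scheme satisfies*

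$$\mathrm{err}_P(X,Y)\le C\gamma_2(Y)^2\,\frac{\ln d}{d}.$$

Fixing one such $S$ gives a deterministic algorithm whose error has optimal order. Unlike the samples of [14], this one is not explicit: we give no efficient deterministic procedure for finding it. The next theorem shows that an optimal spectral gap does not ensure a sample of this quality.

**Theorem 4.** *Let $q\ge8$ be an odd power of $2$, and let $d=(q-1)(q+2)/2$. There are a $d$-regular Ramanujan graph on $n=q^2$ vertices, with $\lambda\le\sqrt d$, and a matrix $Y$ with $\gamma_2(Y)=1$, for which the output of the basic scheme satisfies*

$$\mathrm{err}(X,Y)\ge\frac1{\sqrt{2d}},\qquad \frac1{n^2}\sum_{i,j}|x_{ij}-y_{ij}|\ge\frac1{2d^{1/4}}.$$

*For the same $d$ and every sufficiently large multiple $n$ of $q^2$, both inequalities hold for some $d$-regular graph on $n$ vertices with $\lambda\le2\sqrt d$ and some $Y$ with $\gamma_2(Y)=1$.*

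Hence Theorem 1 is tight and (1) is false. The exponent $1/4$ is optimal, by Theorem 1 and the Cauchy–Schwarz inequality.

### 1.1. Random Bits

The logarithm in Theorem 2 is a cost of determinism. Very few coin tosses remove it, and their number does not depend on $n$.

**Theorem 5.**

*(a) Let $2\le d\le n/2$. For every algorithm that makes at most $dn$ queries and tosses at most $b\le\infty$ fair coins, there is a matrix $Y$ with $\gamma_2(Y)\le1$ and*

$$\mathbb E\,\mathrm{err}(X,Y)\ge\max\Big\{\frac1{8d},\ c\,2^{-b}\,\frac{\ln d}d\Big\}.$$

*(b) Let $d\ge C$. For every $n$ and $P$ there is an algorithm that makes at most $dn$ non-adaptive queries, tosses $O(\ln\ln d\cdot\ln\ln\ln d)$ fair coins, and satisfies $\mathbb E\,\mathrm{err}_P(X,Y)\le C/d$ for every $Y$ with $\gamma_2(Y)\le1$. The coins select samples from fixed, non-explicit lists.*

By (a), error $O(1/d)$ requires $\log_2\ln d-O(1)$ coins. So the number of coins in (b) is optimal up to the factor $\ln\ln\ln d$, a gap that we leave open. With unlimited randomness, the rate $1/d$ follows from standard tools, by averaging the predictions of the exponentiated gradient algorithm [15] run over rank one sign matrices. The new part of (b) is the bound on the coins.

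Several ingredients of our proofs come from earlier work. Theorem 2 uses large empty rectangles in sparse bipartite graphs, as in the work on balanced colorings by Feige and Kogan [7] and Chakraborti [6]. The graph in Theorem 4 is a classical one, derived from Gold sequences [10]; see Carlet, Charpin and Zinoviev [5].

Both upper bounds follow from one inequality about a list of samples, Theorem 9. For a single sample it is an analogue of the restricted isometry property. We split entries by magnitude as Bourgain [3] and Haviv and Regev [13] do. The closest result is that of Burstein, Iosevich and Krause [4], who use entropic descent to prove restricted isometry of order $k$ with $O(k\log(2k)\log(2eN/k))$ random rows of an $N\times N$ Fourier matrix. Our Lemma 11 is also an entropic descent, and we claim no novelty for that device. The additional feature of Theorem 9 is that the logarithm is paid once for the entire list. Its proof also uses offset symmetrization [17] and the passage from regret bounds to martingale bounds [18].

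## 2. BACKGROUND

### 2.1. Expander Graphs and Lifts

For a $d$-regular graph, let $\lambda$ be the largest absolute value of an adjacency eigenvalue on the orthogonal complement of the constant vector. The graph is *Ramanujan* if $\lambda\le2\sqrt{d-1}$.

A *$k$-lift* of a graph replaces each vertex by $k$ copies, and each edge by a perfect matching between the copies of its ends. The spectrum of a lift consists of the original spectrum together with *new* eigenvalues.

**Theorem 6 (Bordenave and Collins [2]).** *Fix a connected $d$-regular graph with $d\ge3$, and $\epsilon>0$. With probability tending to one as $k\to\infty$, all new eigenvalues of a uniformly random $k$-lift have absolute value at most $2\sqrt{d-1}+\epsilon$.*

### 2.2. $\gamma_2$ and Sign Matrices

The unit ball of the norm $\gamma_2$ consists of the matrices $(\langle u_i,v_j\rangle)$, where the $u_i$ and $v_j$ are Euclidean vectors of length at most one.

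Let $\mathcal F$ be the set of $n\times n$ rank one sign matrices, and let $\mathcal K$ be its convex hull. Then $\mathcal K=-\mathcal K$ and $\ln|\mathcal F|\le2n$. We use Grothendieck's inequality in the following form (see [14, Theorem 7]).

**Theorem 7.** *If $\gamma_2(Z)\le1$, then $Z\in2\mathcal K$.*

We write $Z(\omega)$ for the entry of $Z$ at position $\omega\in[n]^2$. For a signed measure $Q$ on $[n]^2$, put $Q(Z)=\sum_\omega Q(\omega)Z(\omega)$. In expressions such as $Q(ZW)$ and $Q(Z^2)$, products are entrywise.

### 2.3. Exponential Weights

For a distribution $\pi$ on $\mathcal F$, let $M_\pi=\sum_F\pi(F)F\in\mathcal K$. To *tilt $\pi$ by $\xi\in\mathbb R$ at $\omega$* is to replace it by the distribution $\pi'(F)\propto\pi(F)e^{\xi F(\omega)}$. Tilts commute.

Let $D$ denote relative entropy. If $\pi$ has full support, then for every distribution $\mu$, Hoeffding's lemma gives

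$$\begin{aligned}D(\mu\|\pi)-D(\mu\|\pi')&=\xi M_\mu(\omega)-\ln\mathbb E_\pi e^{\xi F(\omega)}\\&\ge\xi\big(M_\mu(\omega)-M_\pi(\omega)\big)-\xi^2/2 .\end{aligned}\tag{2}$$

Along any sequence of tilts starting from the uniform distribution, the left sides of (2) sum to at most $\ln|\mathcal F|\le2n$.

## 3. PROOF OF THEOREM 2

We begin with the standard parameter count. It settles Theorem 2 for bounded $d$, and we will use it again in Section 6.

**Lemma 8.** *Let $1\le d\le n/2$. Every algorithm with at most $dn$ queries, randomized or not, has expected error at least $1/(8d)$ on some $Y$ with $\gamma_2(Y)\le1$.*

*Proof.* Put $k=2d$, and divide the columns into $k$ classes of size at least $n/(2k)$. Choose an independent random sign for each pair of a row and a class. Let $y_{ij}$ be the sign for row $i$ and the class of $j$, divided by $\sqrt k$. Then $\gamma_2(Y)\le1$.

At least $nk/2$ signs are never read, and they remain uniform given the coins and the answers. Each contributes at least $\frac n{2k}\cdot\frac1k$ to the expectation of $\sum(x_{ij}-y_{ij})^2$. So the expected error is at least $1/(4k)$. ∎

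Now run the deterministic algorithm, answering every query with zero. Let $S$ be the set queried and $X$ the output. If $Z$ vanishes on $S$, the inputs $Z$ and $-Z$ both produce this run, and

$$\max\{\mathrm{err}(X,Z),\mathrm{err}(X,-Z)\}\ge\frac1{n^2}\sum_{i,j}z_{ij}^2.\tag{3}$$

We build $Z$ from disjoint *blocks* of columns. Each row is assigned to at most one block, in which it must have no queried entry. Let $z_{ij}=1$ if $j$ lies in the block assigned to $i$, and $z_{ij}=0$ otherwise. Then $Z$ vanishes on $S$. Representing each block by its own standard basis vector shows that $\gamma_2(Z)\le1$.

The blocks are chosen greedily. Consider a set of rows with at most $r$ queried entries each, and suppose that all our blocks together leave at least $n'>r$ columns unused. A random block of $s$ unused columns avoids the queried entries of a given row with probability at least

$$p=(1-r/n')^s .$$

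Some block can therefore be assigned to at least a fraction $p$ of the rows still unassigned. After $k$ such steps, at most a fraction $e^{-pk}$ of the set remains.

For the first assertion of the theorem, take the rows with at most $r=3d/2$ queried entries. There are at least $n/3$ of them. Put

$$n'=\frac{4n}5,\qquad s=\Big\lceil\frac{n\ln d}{12d}\Big\rceil,\qquad k=\lceil1/p\rceil .$$

We have $r/n'\le15/16$, and $1-x\ge e^{-3x}$ on $[0,15/16]$. Thus $p\ge e^{-6ds/n}\ge e^{-3}d^{-1/2}$. The blocks use $ks=O(n\ln d/\sqrt d)$ columns, which is at most $n/5$ once $d$ exceeds a universal constant. At least $(1-1/e)n/3\ge n/5$ rows are assigned. Hence the right side of (3) is at least $s/(5n)\ge\ln d/(60d)$. Smaller $d$ are covered by Lemma 8.

For the second assertion, fix an integer $J\ge2$ and let $d_i$ be the number of queried entries in row $i$. For $1\le j\le2J$, put $r_j=jd/J$ and apply the greedy procedure to the rows with $r_j-d/J\le d_i<r_j$. Use

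$$n'=n\Big(1-\frac1{\ln d}\Big),\qquad s_j=\Big\lceil\Big(1-\frac1J\Big)\frac{n\ln d}{r_j}\Big\rceil,\qquad k_j=\Big\lceil\frac{\ln d}{p_j}\Big\rceil,$$

where $p_j=(1-r_j/n')^{s_j}$. As $d\to\infty$ and $d/n\to0$, we have $p_j=d^{-1+1/J+o(1)}$. All the blocks together use $nd^{-1/J+o(1)}\le n-n'$ columns, as required. In each class, at most a fraction $1/d$ of the rows stays unassigned. The right side of (3) is therefore at least

$$\Big(1-\frac1d\Big)\Big(1-\frac1J\Big)\frac{\ln d}{n}\sum_{i:\,d_i<2d}\frac1{d_i+d/J}.$$

For $x>0$ we have $1/x\ge(2d-x)/d^2$, and the latter expression is negative for $x>2d$. So the sum is at least

$$\sum_{i=1}^n\frac{2d-d_i-d/J}{d^2}\ge\Big(1-\frac1J\Big)\frac nd .$$

Since $J$ is arbitrary, the assertion follows. ∎

## 4. PROOF OF THEOREM 3

We prove a more general statement, about a list of $T$ samples. Each sample consists of $dn$ draws from $P$, and all draws are independent. Let $P_t$ be the empirical distribution of sample $t$, counted with multiplicity. Define

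$$\Delta_t(Z)=\max_{\gamma_2(W)\le2}\Big\{\big|(P-P_t)(ZW)\big|-\tfrac18(P+P_t)(W^2)\Big\}.$$

This measures how badly sample $t$ can misjudge the correlation of $Z$ with another matrix.

**Theorem 9.** *Let $d,T\ge1$ be integers, let $0<\delta\le1/8$, and put $\rho=\frac1d\big(1+\frac{\ln d}T\big)$. With probability at least $1-e^{-n}$, every $Z$ with $\gamma_2(Z)\le2$ satisfies*

$$\frac1T\sum_{t=1}^T\Delta_t(Z)\le3\delta P(Z^2)+\frac{C\rho}\delta .$$

Take $T=1$ and $\delta=1/8$, and use $W=Z$ in the definition of $\Delta_1$. This gives $\frac12P(Z^2)\le\frac98P_1(Z^2)+8C\rho$. By homogeneity we obtain:

**Corollary 10.** *Let $d\ge2$. With probability at least $1-e^{-n}$, every real $n\times n$ matrix $Z$ satisfies*

$$P(Z^2)\le3P_1(Z^2)+C\gamma_2(Z)^2\,\frac{\ln d}d .$$

Theorem 3 follows with $Z=X-Y$. Indeed, $P_1(Z^2)=0$, and $\gamma_2(X)\le\gamma_2(Y)$ gives $\gamma_2(Z)\le2\gamma_2(Y)$. It remains to prove Theorem 9.

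### 4.1. Encoding a Matrix

Fix positions $\omega_1,\dots,\omega_N\in[n]^2$, not necessarily distinct, with $N\ge n$. Put $\theta_l=2^{-l}$ for $l\ge1$. We describe a matrix on these positions with increasing precision, and bound the cost of all precisions together.

**Lemma 11.** *Let $0<\eta\le1/3$. There is a countable alphabet with a probability distribution $m$, and an assignment of a sequence of letters $\kappa_1,\kappa_2,\dots$ to each $Z\in\mathcal K$, with the following properties.*

*(i) The word $\kappa_1\cdots\kappa_l$ determines a matrix $Z_l\in\mathcal K$ such that $|Z_l(\omega_a)-Z(\omega_a)|\le\eta\theta_l$ for all $a$.*

*(ii) The numbers $H_l=\sum_{j\le l}\ln(1/m(\kappa_j))$ satisfy*

$$\sum_{l\ge1}\theta_l^2H_l\le6\eta^{-2}n\ln(2N/n)+n .$$

*Proof.* Write $Z=M_\mu$, and start with the uniform distribution $\pi$. In stage $l$, as long as some $a$ has $|Z(\omega_a)-M_\pi(\omega_a)|>\eta\theta_l$, tilt $\pi$ at $\omega_a$ by $\pm\eta\theta_l$, with the sign of $Z(\omega_a)-M_\pi(\omega_a)$. By (2), each such step lowers $D(\mu\|\pi)$ by at least $\eta^2\theta_l^2/2$. So every stage ends, and the numbers $K_l$ of steps satisfy

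$$\sum_l\theta_l^2K_l\le4n/\eta^2 .$$

Let $Z_l$ be $M_\pi$ at the end of stage $l$. Let $\kappa_l\in\mathbb Z_{\ge0}^{2N}$ record how often each pair of an index and a sign was used in that stage. Since tilts commute, (i) holds.

Put $\beta=n/(2N)\le1/2$ and $m(\kappa)=(1-\beta)^{2N}\beta^{\|\kappa\|_1}$. This is a product of geometric distributions, and

$$\ln(1/m(\kappa_l))\le K_l\ln(2N/n)+2n .$$

Now (ii) follows from $\sum_{l\ge j}\theta_l^2=\frac43\theta_j^2$ and $\sum_j\theta_j^2=\frac13$. ∎

### 4.2. A Bound for Random Signs

Keep the positions fixed, and give each index $a$ a label $t(a)\in[T]$. For independent uniform signs $\sigma_a$, define

$$\Gamma=\max_{Z,W_1,\dots,W_T\in\mathcal K}\ \sum_{a=1}^N\Big(\sigma_aZ(\omega_a)W_{t(a)}(\omega_a)-\tfrac18W_{t(a)}(\omega_a)^2-\delta Z(\omega_a)^2\Big).$$

**Lemma 12.** *Let $0<\delta\le1/8$ and $B=C\delta^{-1}n\,(T+\ln(2N/n))$. Then $\Pr(\Gamma>B+48u)\le e^{-u}$ for every $u\ge0$.*

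*Proof.* Only $Z$ will be encoded. Each $W_t$ will be replaced by a sequence of predictions, at a cost that involves no logarithm.

Apply Lemma 11 with $\eta=\sqrt{\delta/12}$. The *level* of $a$ is the least $l$ for which $|Z_l(\omega_a)|>\theta_l$. An index with no level has $Z(\omega_a)=0$. Its term in $\Gamma$ is nonpositive, and we discard it. If $a$ has level $l$, put $z_a=Z_l(\omega_a)$. Then

$$|z_a|\le3\theta_l,\qquad |Z(\omega_a)-z_a|\le\eta|z_a|,\qquad |z_a|\le\tfrac32|Z(\omega_a)| .\tag{4}$$

For $l=1$ the first inequality holds because $|z_a|\le1$. For $l>1$ it follows from $|Z_{l-1}(\omega_a)|\le2\theta_l$ and Lemma 11(i). The second follows from $|z_a|>\theta_l$, and it implies the third.

Order the indices by level, and within a level by their natural order. Maintain distributions $\pi_1,\dots,\pi_T$ on $\mathcal F$, initially uniform. On reaching $a$, set

$$w_a=M_{\pi_{t(a)}}(\omega_a),\qquad \xi_a=\sigma_az_a-w_a/8,$$

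and tilt $\pi_{t(a)}$ by $\eta^2\xi_a$ at $\omega_a$. If $a$ has level $l$, then $w_a$ depends only on the word $\kappa_1\cdots\kappa_l$ and on the signs of the indices that precede $a$.

Take any $W_1,\dots,W_T\in\mathcal K$, and abbreviate $v_a=W_{t(a)}(\omega_a)$. For each label $t$, sum (2) with a distribution $\mu$ such that $M_\mu=W_t$. Adding the results gives

$$\sum_a\xi_a(v_a-w_a)\le\frac{2nT}{\eta^2}+\frac{\eta^2}2\sum_a\xi_a^2\le\frac{2nT}{\eta^2}+\eta^2\sum_a\Big(z_a^2+\frac{w_a^2}{64}\Big).$$

We also have

$$\begin{aligned}\sigma_az_av_a&=\xi_a(v_a-w_a)+\sigma_az_aw_a+\tfrac18w_a(v_a-w_a)\\&\le\xi_a(v_a-w_a)+\sigma_az_aw_a+\tfrac1{16}(v_a^2-w_a^2).\end{aligned}$$

Finally, (4) gives $|Z(\omega_a)-z_a||v_a|\le v_a^2/16+4\eta^2z_a^2$ and $5\eta^2z_a^2\le\delta Z(\omega_a)^2$. Combining these estimates,

$$\sum_a\Big(\sigma_aZ(\omega_a)v_a-\frac{v_a^2}8-\delta Z(\omega_a)^2\Big)\le\frac{2nT}{\eta^2}+\sum_{l\ge1}L_l,\tag{5}$$

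where

$$L_l=\sum_{a\text{ of level }l}\Big(\sigma_az_aw_a-\frac{w_a^2}{32}\Big).$$

Fix a word of length $l$ that arises from some $Z$. It determines the indices of level at most $l$, their order, and their values $z_a$, without reference to the signs. Put $h=1/(144\theta_l^2)$. For $a$ of level $l$, conditionally on the preceding signs,

$$\mathbb E\exp\Big(h\sigma_az_aw_a-\frac{hw_a^2}{32}\Big)\le\exp\Big(\frac{9h^2\theta_l^2w_a^2}2-\frac{hw_a^2}{32}\Big)=1 .$$

Hence $\mathbb Ee^{hL_l}\le1$, and

$$\Pr\big(L_l>144\,\theta_l^2(H_l+l+u)\big)\le e^{-H_l-l-u}.$$

The numbers $e^{-H_l}$ sum to at most one over the words of length $l$. So with probability at least $1-e^{-u}$, none of these events occurs, for any word of any length. In that case Lemma 11(ii) shows that, for every $Z$,

$$\sum_lL_l\le144\Big(6\eta^{-2}n\ln(2N/n)+n+\tfrac49\Big)+48u .$$

Substituting in (5) proves the lemma. ∎

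### 4.3. From Signs to Samples

*Proof of Theorem 9.* List all $N=dnT$ draws as $\omega_1,\dots,\omega_N$, and let $t(a)$ be the sample containing draw $a$. Given $Z,W_1,\dots,W_T\in\mathcal K$, define the entrywise expressions

$$f_a=ZW_{t(a)},\qquad g_a=\tfrac18W_{t(a)}^2+\delta Z^2 .$$

Let

$$\Lambda=\max_{Z,W_1,\dots,W_T\in\mathcal K}\sum_a\big(P(f_a)-f_a(\omega_a)-P(g_a)-g_a(\omega_a)\big).$$

Let $\psi$ be convex and increasing, and let $(\omega_a')$ be an independent copy of the draws. Apply Jensen's inequality, and then exchange $\omega_a$ with $\omega_a'$ according to a random sign $\sigma_a$. This yields

$$\mathbb E\psi(\Lambda)\le\mathbb E\psi\Big(\max\sum_a\big[\sigma_a(f_a(\omega_a')-f_a(\omega_a))-g_a(\omega_a')-g_a(\omega_a)\big]\Big)\le\mathbb E\psi(2\Gamma).$$

For the last step, bound the maximum by the sum of the maxima of its primed and unprimed parts. Each is distributed as $\Gamma$ with random positions, and $\psi$ is convex.

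Take $\psi(x)=\exp((x-2B)/192)$. Lemma 12 gives $\mathbb E\psi(2\Gamma)\le2$. Therefore $\Lambda\le2B+192(n+1)$ with probability at least $1-e^{-n}$. Since $\ln(2N/n)\le T+\ln d$, on this event $\Lambda/N=O(\rho/\delta)$.

By Theorem 7, every matrix with $\gamma_2\le2$ lies in $4\mathcal K$. The expression defining $\Lambda$ is homogeneous of degree two, and the sign of each $W_t$ can be chosen freely. Writing $\bar P=\frac1T\sum_tP_t$, we conclude that for $\gamma_2(Z)\le2$,

$$\frac1T\sum_t\Delta_t(Z)\le\delta(P+\bar P)(Z^2)+\frac{C\rho}\delta .\tag{6}$$

Using $W=Z$ in each $\Delta_t$, and $\delta\le1/8$, we get from (6) that $\bar P(Z^2)\le\frac53P(Z^2)+\frac43C\rho/\delta$. Inserting this in the right side of (6) completes the proof. ∎

## 5. PROOF OF THEOREM 4

We construct a Gram matrix whose zero entries form a Ramanujan graph, and whose other off-diagonal entries all have the same magnitude.

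Let $\chi(x)=(-1)^{\mathrm{Tr}\,x}$, where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Since $q$ is an odd power of $2$, cubing permutes $\mathbb F_q$ and $\chi(1)=-1$. For $(a,b)\in\mathbb F_q^2$ put

$$\phi(a,b)=\frac1q\sum_{x\in\mathbb F_q}\chi(ax^3+bx).$$

Index the rows and columns by $\mathbb F_q^2$, and let $y_{uv}=\phi(u+v)$. Then $Y$ is the Gram matrix of the unit vectors $q^{-1/2}(\chi(ax^3+bx))_x$, so $\gamma_2(Y)=1$. Join $u$ and $v$ when $y_{uv}=0$. On this sample the basic scheme sees only zeros and returns $X=0$.

We first find the entries of $Y$. Clearly $\phi(0,0)=1$, and $\phi(0,b)=0$ for $b\ne0$. For $a\ne0$, expand the square and use $\chi(axz^2)=\chi(a^2x^2z^4)$ to get

$$\phi(a,b)^2=\frac1{q^2}\sum_z\chi(az^3+bz)\sum_x\chi\big(x^2(az+a^2z^4)\big).$$

The inner sum vanishes unless $z=0$ or $z=z_a$, where $z_a$ is the unique solution of $az^3=1$. Thus $\phi(a,b)^2=(1-\chi(bz_a))/q$. It follows that $\phi^2=2/q$ at exactly $q(q-1)/2$ points. At the remaining $d=(q-1)(q+2)/2$ nonzero points, $\phi$ vanishes.

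Our graph is therefore a $d$-regular Cayley graph of $\mathbb F_q^2$. Its generating set has indicator function

$$1-\frac q2\phi^2+\Big(\frac q2-1\Big)1_{\{0\}} .$$

The eigenvalue at a nontrivial character $(a,b)\mapsto\chi(\alpha a+\beta b)$ is

$$\frac q2-1-\frac q2\,\#\{(x,x'):x^3+x'^3=\alpha,\ x+x'=\beta\}.$$

If $\beta=0$, then $\alpha\ne0$ and there are no solutions. Otherwise the system reduces to $\beta x^2+\beta^2x+\beta^3=\alpha$, which has zero or two solutions, and both cases occur. So the nontrivial eigenvalues are $q/2-1$ and $-q/2-1$, and $\lambda=(q+2)/2\le\sqrt d$.

Since $8\le q\le\sqrt{2d}$, the errors are

$$\frac1{n^2}\sum_{u,v}y_{uv}^2=\frac1q\ge\frac1{\sqrt{2d}},\qquad \frac1{n^2}\sum_{u,v}|y_{uv}|\ge\frac{q-1}{2q}\sqrt{\frac2q}\ge\frac1{2d^{1/4}} .$$

For every large $k$, Theorem 6 provides a $k$-lift with $\lambda\le2\sqrt d$. Give each vertex of the lift the unit vector of the vertex it copies. The resulting Gram matrix has $\gamma_2$ norm one, vanishes on the edges of the lift, and has the same two averages. ∎

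**Remark 13.** The base example is exactly extremal. Suppose that $z_{ij}=\langle u_i,v_j\rangle$, with vectors of length at most one, vanishes on the edges of a $d$-regular graph. Let $U$ and $V$ be the averages of the $u_i\otimes u_i$ and of the $v_j\otimes v_j$. The mean of $z_{ij}^2$ is $\epsilon=\langle U,V\rangle$. Applying the eigenvalue bound to the centered tensors gives

$$\epsilon\le\frac\lambda d\sqrt{(1-\|U\|^2)(1-\|V\|^2)}\le\frac\lambda d(1-\epsilon).$$

Thus $\epsilon\le\lambda/(d+\lambda)$. In our example both sides equal $1/q$.

## 6. PROOF OF THEOREM 5

The first bound in (a) is Lemma 8. For the second, let $b$ be finite, fix one outcome of the coins, and apply Theorem 2 to the resulting deterministic algorithm. That outcome has probability at least $2^{-b}$.

For (b) we improve an estimate in several rounds, each with its own sample. This use of fresh samples on a residual is in the spirit of Gross's golfing scheme [11].

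### 6.1. One Round

Let $d'\ge1$ and $0<\tau\le1$. Fix a list of $T\ge\ln d'$ samples, of $d'n$ draws each, that satisfies Theorem 9 with $\delta=\tau/8$. For this list $\rho\le2/d'$.

Suppose that the current estimate $X$ has $\gamma_2(X)\le1$. Choose $t\in[T]$ uniformly and query sample $t$. Among the matrices $X'$ with $\gamma_2(X')\le1$ that match the answers, let $X^+$ minimize $\Delta_t(X'-X)$. The minimum exists by compactness, and $Y$ is one of the candidates.

The matrix $W=X^+-Y$ has $\gamma_2(W)\le2$ and vanishes on sample $t$. Hence

$$\begin{aligned}P(W^2)&=(P-P_t)\big((X^+-X)W\big)-(P-P_t)\big((Y-X)W\big)\\&\le\Delta_t(X^+-X)+\Delta_t(Y-X)+\tfrac14P(W^2)\\&\le2\Delta_t(Y-X)+\tfrac14P(W^2).\end{aligned}$$

So $P(W^2)\le\frac83\Delta_t(Y-X)$. Averaging over $t$ and applying Theorem 9 to $Z=Y-X$, we obtain

$$\mathbb E\,\mathrm{err}_P(X^+,Y)\le\tau\,\mathrm{err}_P(X,Y)+\frac{C_1}{\tau d'}\tag{7}$$

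for a universal constant $C_1$. The same list works for all $X$ and $Y$ in the unit ball. In particular, (7) may be applied conditionally on earlier rounds.

### 6.2. Combining the Rounds

Let $T$ be the least power of two with $T\ge\ln d$, and let $R=\lceil\log_2\log_2\ln d\rceil$. For a large constant $A$, define

$$\epsilon_j=\frac{A\,2^j\,2^{2^j}}d,\qquad 0\le j\le R .$$

First run the basic scheme on a fixed sample of at most $\lfloor d/2\rfloor n$ entries given by Theorem 3. This uses no coins. The output has $\gamma_2$ norm at most one. Its error is at most $\epsilon_R$ if $A$ is large enough, since $2^{2^R}\ge\ln d$.

Then, for $j=R-1,\dots,0$, perform a round with

$$d'=\lfloor d/2^{j+2}\rfloor,\qquad \tau=\tfrac14\,2^{-2^j}.$$

As $d$ is large, $d'\ge d/2^{j+3}$. If the expected error before the round is at most $\epsilon_{j+1}$, then by (7) the expected error after it is at most

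$$\frac{\epsilon_j}2+\frac{32\,C_1\,2^j\,2^{2^j}}d\le\epsilon_j,$$

provided that $A\ge64C_1$. The final expected error is thus at most $\epsilon_0=2A/d$.

The number of queries is at most $dn/2+\sum_{j\ge0}dn/2^{j+2}=dn$, and their positions depend only on the coins. The number of coins is $R\log_2T=O(\ln\ln d\cdot\ln\ln\ln d)$. ∎
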